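# Sensing Accuracy versus Coverage in Spectrum Discovery: Sharp Bounds for Arbitrary Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smartphone with a fixed sensing budget can sense a few channels accurately or many channels poorly. We determine how much this choice can matter when the channel state matrix has an arbitrary known distribution, sensing uses no feedback, and the cloud fuses the reports optimally. For full matrix recovery in the Gaussian model of low-SNR energy detection, sensing every entry at SNR $t$ gives at most $t/(t-s)$ times the mean squared error of any scheme that spends an expected SNR $s<t$ on each entry. This factor cannot be improved. For partial matrix recovery, we prove a comparison inequality between any two schemes that observe the entries independently, with arbitrary noise. It depends on the noise only through the Bhattacharyya distance, and it allows a small loss of confidence. Consequently, for independent channels, if some choice of the number of sensed channels discovers a fraction $\phi$ of the entries, then a model-independent schedule of inaccurate measurements discovers a fraction $\Omega(\phi)$ with $O(\log(2/\phi))$ times the budget. The logarithm is necessary for schedules in which all smartphones sense a given channel for the same time.

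## I. INTRODUCTION

Dynamic spectrum sharing requires knowing which channels are idle at which places, and smartphones are numerous enough to collect this information. Lin, Zhang and Ying [1] proposed a Waze-inspired system in which each of $M$ smartphones senses $K$ of $N$ channels, and a cloud estimates the $M\times N$ matrix of channel states.

Their formulation has a feature that ordinary matrix completion lacks. Each smartphone has a fixed number of samples, so observing more entries makes every observation noisier. For one correlation model and one voting rule, they bounded the number of entries that can be discovered reliably. Numerically, this bound first rises and then falls with $K$. This leaves a basic question open: *how much can accuracy be worth, when neither the spatial model nor the fusion rule is restricted?*

Known comparisons between channels do not answer it. The less-noisy order applies to every spatial model, but no Gaussian channel is less noisy than an erasure channel, however many entries the latter erases. The best comparisons from erasures to noise concern linear codes [14], [15]. We prove comparisons in this direction for arbitrary distributions.

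Our contributions are the following.

- *An exact bound for full recovery*: In the Gaussian model, spreading the budget evenly with a factor $1+\delta$ more energy increases the mean squared error by at most a factor $1+1/\delta$. This holds against every $K$ and for every spatial model, and it is tight for every $\delta>0$. Inaccurate one-bit reports cost a further factor of about $\pi/2$ in energy.
- *A comparison inequality for partial recovery*: For schemes that observe the entries independently, we bound the number of entries that one scheme discovers in terms of repetitions of any other scheme with at least the same Bhattacharyya distance. The constant depends only on the gap between the two confidence levels. This is the main technical result.
- *The exact order of the tradeoff*: For independent channels, the budget advantage of accurate sensing in discovering a fraction of order $\phi$ is at most $O(\log(2/\phi))$, provided that the inaccurate scheme may favor some channels. Against schemes that sense each channel evenly, this order is attained.

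Section II describes the model. Sections III and IV treat full and partial recovery. Section V discusses related work, and Section VI concludes. All proofs are in the Appendix.

## II. SYSTEM MODEL

### A. Channel State Matrix

Let $R\in\{\pm1\}^{M\times N}$ record which channels are busy at which smartphones. We index its $n=MN$ entries by $j$. The *prior* is the law of $R$ given what the cloud knows before sensing. It is arbitrary unless stated otherwise. It may therefore describe any propagation model, with locations known or unknown.

### B. Smartphone Sensing Model

Suppose an energy detector uses $J$ samples at a low signal-to-noise ratio $\gamma$. Its normalized statistic is approximately Gaussian, with variance $1/J$ and mean $1$ or $1+\gamma$. After rescaling, it is
$$\sqrt t\,R_j+G,\qquad G\sim\mathcal N(0,1),\qquad t=J\gamma^2/4 .$$
We call this *sensing entry $j$ at SNR $t$*. This *Gaussian model* is the model of [1, eqs. (1)–(2)] with $1+2\gamma$ replaced by $1$. With $C_u$ samples per smartphone, the *budget* per entry is $s=C_u\gamma^2/(4N)$.

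We use the following schemes, and identify each with the data that it sends to the cloud.

- A *scheme of budget $s$* draws SNRs $(T_j)$ independently of $R$, with $\mathbb ET_j\le s$ for each $j$. The $T_j$ may depend on each other. The cloud receives the SNRs and the outputs, or any function of them.
- A *$K$-channel scheme* senses each entry independently with probability $p=K/N$, at SNR $d=s/p$. We call $d$ the *depth*. Each output is reported exactly or quantized separately.
- A *one-bit scheme* is a $K$-channel scheme with binary reports, as in [1]. Its miss and false alarm probabilities are $P_m$ and $P_f$. It is *balanced* if it reports the sign, so that $P_m=P_f=Q(\sqrt d)$.
- *Flat sensing*, written $D_t$, senses every entry at SNR $t$ and reports the outputs exactly.

More generally, a scheme $Y=(Y_j)$ is *memoryless* if the $Y_j$ come from independent channels with inputs $R_j$. These channels need not be Gaussian, and "not sensed" is a possible output. If a channel has output densities $w_\pm$, its *strength* is the Bhattacharyya distance $-\log\int\sqrt{w_+w_-}$. We write $Y^k$ for $k$ rounds of $Y$ that are independent given $R$. Strength adds over rounds.

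### C. Performance Metrics

For random vectors, let $\operatorname{mmse}(V\mid W)=\mathbb E\|V-\mathbb E[V\mid W]\|^2$. Full recovery is measured by
$$\operatorname{err}(Y)=\tfrac1n\operatorname{mmse}(R\mid Y).$$
The smallest achievable expected fraction of wrong entries lies between $\operatorname{err}(Y)/4$ and $\operatorname{err}(Y)/2$.

For partial recovery, entry $j$ is *discovered at level $\alpha$* if its posterior error probability is at most $\alpha$. The expected fraction of discovered entries is
$$\ell_\alpha(Y)=\frac1n\sum_j\mathbb P\Big(\min_{\sigma=\pm1}\mathbb P(R_j\ne\sigma\mid Y)\le\alpha\Big).$$
This is the counterpart, under optimal fusion, of the discovery percentage in [1]. Neither metric accounts for computation.

## III. FULL MATRIX RECOVERY

In this section we work in the Gaussian model.

### A. Flat Sensing

**Proposition 1.**

*(a) For every prior, every scheme $Y$ of budget $s$, and every $t>s$,*
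$$\operatorname{err}(D_t)\le\frac{t}{t-s}\operatorname{err}(Y).\tag{1}$$

*(b) For every $\omega>1$, the supremum of $\operatorname{err}(D_{\omega s})/\operatorname{err}(Y)$ over $s$, $M$, $N$, priors and $K$-channel schemes $Y$ of budget $s$ equals $\omega/(\omega-1)$. This remains true if the channels are required to be independent and every entry to be busy with probability $1/2$.*

Letting $\omega\downarrow1$ in (b) shows that, at exactly equal budgets, a well-chosen $K$ can beat flat sensing by an unbounded factor. Part (a) shows that a little energy always bounds this advantage. With twice the budget, flat sensing has at most twice the error of the best $K$.

The proof of (a) applies unchanged to matrices with bounded real entries.

### B. One-Bit Reports

**Proposition 2.** *For every prior, a one-bit scheme $Z$ satisfies $\operatorname{err}(Z)\le\operatorname{err}(D_{t^*})$, where*
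$$t^*=\tfrac14\log\Big(1+\tfrac{4K}{N}(1-P_m-P_f)^2\Big).$$
*In particular, let $Z$ be balanced with budget $t$ and depth $d$, and suppose that $t^\circ=\frac2\pi(1-2d)t$ exceeds $s$. Then every scheme $Y$ of budget $s$ satisfies*
$$\operatorname{err}(Z)\le\frac{t^\circ}{t^\circ-s}\operatorname{err}(Y).$$

The first statement is a standard less-noisy comparison. The second combines it with (1).

For example, the parameters in [1] are $C_u=70000$, $N=10^4$ and $\gamma=-15$ dB, which give $s=0.00175$. Take $d=0.1$ and $t=4s$, so that each report is wrong about 38% of the time. For every prior, these reports give at most twice the error of the best scheme of budget $s$, even if that scheme is tuned to the prior and reports real numbers.

## IV. PARTIAL MATRIX RECOVERY

A smartphone needs only a few idle channels, and the examples in [1] discover about 4% of the matrix. Inequality (1) gives no control of such small fractions. Accuracy can also help greatly here. If the entries are independent fair bits, accurate sensing discovers a fraction of order $s$, while flat sensing discovers $e^{-\Omega(1/s)}$. In this example, however, flat sensing catches up by concentrating on a sub-band. We show that concentration nearly always suffices.

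### A. A Comparison Inequality

**Proposition 3.** *Let $0<\alpha<\alpha'<1/2$. There is an integer $C=O((\alpha'-\alpha)^{-3})$ with the following property. Let $Y$ and $Z$ be memoryless schemes, and suppose that for some $\lambda\in(0,\infty)$ every $Y_j$ has strength at most $\lambda$ and every $Z_j$ has strength at least $\lambda$. Then, for every prior,*
$$\ell_\alpha(Y)\le C\sum_{i\ge0}2^{-i}\,\ell_{\alpha'}\big(Z^{C2^i}\big).\tag{2}$$

We make three remarks.

- No Gaussian approximation is involved. The scheme $Y$ may be an exact energy detector, or may reveal entries without any noise. The reports of $Z$ may be arbitrarily close to coin flips.
- There is no additive error and no dependence on $M$ or $N$. The inequality is informative however small $\ell_\alpha(Y)$ is.
- For independent channels, term $i$ is the fraction discovered by running $C2^i$ rounds of $Z$ on a random $2^{-i}$ fraction of the band. All terms have the same cost.

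The idea of the proof is as follows. Doubling the data doubles the number of discoveries, except for those that both halves would have made. Such repeatable discoveries are governed by functions of $R$ that can be estimated in mean square. We transfer these estimates from $Y$ to $Z$ one entry at a time. The transfer loses information only through entries that are nearly certain. The same doubling argument bounds the total loss over all scales.

### B. Tradeoff between Accuracy and Coverage

A *Zipf schedule* for $Z$ assigns each channel, independently, to level $i$ with probability $2^{-i-1}$, for $0\le i\le I$. It runs $3C2^i$ rounds of $Z$ on the channels of level $i$ and leaves the remaining channels unsensed. The effort spent on a channel is thus roughly inversely proportional to its rank.

Call a scheme *channel-wise flat* if all smartphones sense any given channel at the same SNR. A Zipf schedule for $D_s$ is an example.

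**Proposition 4.** *Consider the Gaussian model with independent channels, that is, independent columns of $R$. Fix $0<\alpha<\alpha'<1/2$. All constants below depend only on $\alpha$ and $\alpha'$.*

*(a) Let $Z$ be $D_s$, or a balanced one-bit scheme of budget $s$ and depth at most $1$. For each $\phi\in(0,1)$ there is a Zipf schedule $Z^*$ for $Z$, of budget $O(s\log(2/\phi))$, such that*
$$\ell_{\alpha'}(Z^*)\ge\ell_\alpha(Y)/(4C)$$
*for every such prior and every $K$-channel scheme $Y$ of budget $s$ with $\ell_\alpha(Y)\ge\phi$.*

*(b) There are such priors and one-bit schemes $Y$ of budget $s$, with $\phi=\ell_\alpha(Y)$ arbitrarily small, for which every channel-wise flat scheme $Z'$ of budget $t$ has*
$$\ell_{\alpha'}(Z')=O\Big(\frac{t\,\phi}{s\log(2/\phi)}\Big).$$

Thus the worst-case budget factor that channel-wise flat sensing needs, to match the best $K$ within a constant, is $\Theta(\log(2/\phi))$. The schedule in (a) is chosen without knowing the prior or the best $K$. The lower bound in (b) holds even for schemes that know both. It also shows that the sum in (2) cannot be replaced by its largest term.

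## V. RELATED WORK

*Sampling and accuracy:* Analyses of collaborative filtering, such as [4]–[6], fix the noise level and assume clusters or low rank. The coupling between noise and coverage studied here comes from [1]. Related budget questions have been answered for particular tasks, including single-cell sequencing [7] and the comparison of two classifiers [8]. Sensing with feedback, as in [9], is outside our model.

*Comparison of channels:* Less-noisy comparisons hold for all priors and can be proved one coordinate at a time [10]–[12]. Proposition 2 uses this method, and bounds like Lemma 1 appear in [13]. For flat sensing to dominate a sparse scheme in this order, the budget must grow by a factor exponential in the depth. Comparisons from erasures to noise in terms of the Bhattacharyya parameter are known for uniform distributions on linear codes [14], with a sharp entropy inequality in [15]. They have better constants than (2), but require linear structure and measure different quantities. Gaussian universality for low-rank models [16] concerns the limit in which every observation is weak. To our knowledge, neither (1) nor (2) was known.

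*Information and estimation:* Flat sensing maximizes mutual information, by the concavity theorem of [3]. We pass from information to error by an area argument based on [2], in the spirit of [17]. The example in Proposition 1(b) is a superposition code, as in [19]. The removal of side information in Lemma 4 adapts the pinning argument of [18].

## VI. CONCLUSION

We bounded the value of sensing accuracy under optimal fusion and without feedback. In the Gaussian model, the factor $t/(t-s)$ is the exact worst case for full recovery. For partial recovery with independent channels, the worst-case advantage over channel-wise flat sensing is logarithmic in the discovered fraction.

The results do not provide efficient fusion algorithms, and a particular voting rule may still depend strongly on $K$. It also remains open whether the logarithm is needed when the competing scheme uses a suitable constant depth.

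## REFERENCES

[1] S. Lin, J. Zhang, and L. Ying, "Waze-inspired spectrum discovery via smartphone sensing data fusion," in *WiOpt*, 2018.

[2] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[3] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[4] S. T. Aditya, O. Dabeer, and B. K. Dey, "A channel coding perspective of collaborative filtering," arXiv:0908.2494.

[5] K. Barman and O. Dabeer, "Analysis of a collaborative filter based on popularity amongst neighbors," *IEEE Trans. Inf. Theory*, 2012.

[6] C. Borgs, J. Chayes, D. Shah, and C. L. Yu, "Iterative collaborative filtering for sparse matrix estimation," arXiv:1712.00710.

[7] M. J. Zhang, V. Ntranos, and D. Tse, "Determining sequencing depth in a single-cell RNA-seq experiment," *Nature Communications*, 2020.

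[8] F. E. Dorner and M. Hardt, "Don't label twice: Quantity beats quality when comparing binary classifiers on a budget," in *ICML*, 2024.

[9] A. Tajer, R. M. Castro, and X. Wang, "Adaptive sensing of congested spectrum bands," arXiv:1206.1438.

[10] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1997.

[11] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," *Math. Stat. Learn.*, 2020.

[12] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.*, 2020.

[13] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," *IEEE Trans. Inf. Theory*, 2022.

[14] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *STOC*, 2021.

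[15] "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208.

[16] Y. Deshpande, E. Abbe, and A. Montanari, "Asymptotic mutual information for the balanced binary stochastic block model," *Inf. Inference*, 2017.

[17] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[19] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, 2013.

[20] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

## VII. APPENDIX

### A. Preliminaries

Information is measured in nats. Let $V$ be a bounded random vector, $W$ side information, and $V_r=\sqrt r\,V+G$ with $G$ an independent standard Gaussian vector. By [2], the derivative of $I(V;V_r\mid W)$ in $r$ is $\frac12\operatorname{mmse}(V\mid V_r,W)$, which is nonincreasing. Hence, for $0\le r<r'$,
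$$\operatorname{mmse}(V\mid V_{r'},W)\le\frac{2\,[I(V;V_{r'}\mid W)-I(V;V_r\mid W)]}{r'-r}\le\operatorname{mmse}(V\mid V_r,W).\tag{3}$$

For a channel $W$ with densities $w_\pm$, let $\iota_W(x)$ be the mutual information when the input is $+1$ with probability $x$. This function is continuous on $[0,1]$. On $(0,1)$, differentiation gives
$$-\iota_W''(x)=\Lambda_W(x):=\int\frac{(w_+-w_-)^2}{xw_++(1-x)w_-}.$$
Write $x_*=\min(x,1-x)$.

**Lemma 1.** *If $W$ has strength $\lambda$, then $2(1-e^{-\lambda})\le\Lambda_W(x)\le4\lambda/x_*$.*

*Proof.* The denominator lies between $x_*(w_++w_-)$ and $w_++w_-$. The ratio $(w_+-w_-)^2/(w_++w_-)$ lies between $(\sqrt{w_+}-\sqrt{w_-})^2$ and twice that quantity. Finally, $\int(\sqrt{w_+}-\sqrt{w_-})^2=2(1-e^{-\lambda})\le2\lambda$. ∎

Suppose $W_j$ is an output for entry $j$ that is independent of $(F,U)$ given $R_j$. Put $x=\mathbb P(R_j=1\mid F)$ and $x'=\mathbb P(R_j=1\mid F,U)$. Then $\mathbb E[x'\mid F]=x$, and the chain rule gives
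$$I(U;W_j\mid F)=\mathbb E\,\iota_W(x)-\mathbb E\,\iota_W(x').\tag{4}$$

### B. Proof of Proposition 1

*Part (a).* The information obtained by sensing each entry $j$ at SNR $\tau_j$ is nondecreasing and jointly concave in $(\tau_j)$ [3, Sec. IV]. Indeed, its Hessian is $-\frac12\mathbb E[\Sigma\circ\Sigma]$, where $\Sigma$ is the posterior covariance and $\circ$ is the entrywise product. Jensen's inequality and data processing give $I(R;Y)\le I(R;D_s)$.

Take $D_t$ independent of $Y$ given $R$. By the right side of (3),
$$I(R;D_t)\le I(R;Y)+I(R;D_t\mid Y)\le I(R;D_s)+\tfrac{nt}2\operatorname{err}(Y).$$
By the left side of (3), $I(R;D_t)-I(R;D_s)\ge\frac{n(t-s)}2\operatorname{err}(D_t)$. This proves (1).

*Part (b).* It suffices to construct one column and use independent copies of it. Fix $\omega'>\omega$, $0<\beta<1/\omega'$ and $\eta>0$. Write $t=\omega s$ and $t'=\omega's$.

Let $S$ be Bernoulli($\rho$). Given $S$, let $X=+1$ with probability $\beta S$, and $X=-1$ otherwise. Put $X_\tau=\sqrt\tau X+G$. As $\rho\to0$, the ratio $I(S;X_\tau)/\rho$ tends to the divergence of the law of $X_\tau$ given $S=1$ from its law given $S=0$ [20]. This divergence is
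$$\kappa(\tau)=2\beta\tau-I(X;X_\tau\mid S=1).$$
Thus $\kappa(\tau)\ge2\beta\tau-\log2$. By (3), also $\kappa(\tau)=2\beta^2\tau+o(\tau)$ as $\tau\to0$.

Since $\beta\omega'<1$, we can fix a large $d$ and then a small $p=K/N$ such that $p\kappa(d)>\kappa(t')$, with $s=pd$. Next fix $\rho<1/2$ so small that
$$p\,I(S;X_d)>I(S;X_{t'})\quad\text{and}\quad\operatorname{mmse}(X\mid X_{t'})\ge4\rho\beta(1-\eta).$$
The second condition can be met because this mmse equals $4\rho\beta\,\mathbb E[\mathbb P(X=-1\mid X_{t'})\mid X=1]$, and the expectation tends to $1$.

For a small $\zeta>0$, draw a codebook of length $M$ and rate $I(S;X_{t'})-\zeta$, with independent Bernoulli($\rho$) symbols. Given the codebook, generate the column $R$ by choosing a uniform codeword and passing its symbols independently through $S\to X$. The following quantities are conditional on the codebook and averaged over it, with $M\to\infty$.

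By the random coding theorem, the codeword can be decoded with vanishing error probability from $Y$, and also from $D_{t'}$. Decoding it from $Y$ and using $\mathbb E[X\mid S]$ gives
$$\operatorname{err}(Y)\le4\rho\beta(1-\beta)+o(1).$$
Fano's inequality and the chain rule give
$$\tfrac1MI(R;D_{t'})\ge I(S;X_{t'})-\zeta+I(X;X_{t'}\mid S)-o(1)=I(X;X_{t'})-\zeta-o(1).$$
Also $\frac1MI(R;D_t)\le I(X;X_t)$. Applying (3) to $R$ and then to $X$ yields
$$\operatorname{err}(D_t)\ge4\rho\beta(1-\eta)-\frac{2\zeta}{t'-t}-o(1).$$

Now multiply the column by an independent fair sign, so that every entry is fair. This cannot lower $\operatorname{err}(D_t)$. The bound on $\operatorname{err}(Y)$ persists, because the sum of the outputs of $Y$ determines the sign with vanishing error probability.

Some codebook has an error ratio at least the ratio of the averages. Letting $\zeta,\eta\to0$ makes this ratio approach at least $1/(1-\beta)$. Finally, $\beta$ can be arbitrarily close to $1/\omega$. ∎

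### C. Proof of Proposition 2

Put $\theta=1-P_m-P_f$. The one-bit channel has $\Lambda(x)=p\theta^2/(y(1-y))\ge4p\theta^2$, where $y$ is the probability that a report says "busy". For the Gaussian channel at SNR $t^*$, the function $\Lambda$ is convex and has endpoint values $e^{4t^*}-1=4p\theta^2$. So the one-bit channel has the larger $\Lambda$ at every $x$.

Replace the Gaussian outputs by one-bit outputs, one entry at a time. When replacing entry $j$, condition on all the other outputs, and let $x$ be the conditional probability that $R_j=1$. After a channel $W$ is observed at $j$, the posterior mean of $R$ is an affine function of the updated probability $x'$. This function does not depend on $W$. Bayes' rule gives
$$\operatorname{Var}(x')=x^2(1-x)^2\Lambda_W(x).$$
Hence no replacement increases the error, and $\operatorname{err}(Z)\le\operatorname{err}(D_{t^*})$.

In the balanced case with $d<1/2$, we have $\frac2\pi d(1-\frac d3)\le\theta^2\le\frac2\pi d$ and $t=pd\le d$. Therefore $t^*\ge p\theta^2(1-2p\theta^2)\ge t^\circ$. Now apply (1). ∎

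### D. Proof of Proposition 3

**Constants.** Set
$$\Delta=\tfrac14(\alpha'-\alpha),\qquad\beta=\alpha+\Delta,\qquad\mu=2/\Delta,\qquad q=\lceil4/\beta\rceil.$$
Let $L=2^{l_0}$ be the least power of two that is at least $56\mu/\Delta$, and let $A=\lceil384\mu L\rceil$.

**Claims.** A *claim* is a pair $a=(j,\sigma)$, asserting that $R_j=\sigma$. Let $B_a=\mathbf 1\{R_j\neq\sigma\}$. For data $F$, put
$$p_a(F)=\mathbb E[B_a\mid F],\qquad\Psi_b(F)=\sum_a\mathbb E\,(b-p_a(F))_+ .$$
Each term satisfies
$$\mathbb E(b-p_a(F))_+=\max_{0\le f\le1}\mathbb E[f(F)(b-B_a)],\tag{5}$$
so it cannot decrease when data are added. Moreover,
$$\Psi_\beta(F)\ge n\Delta\,\ell_\alpha(F),\qquad\Psi_{\alpha'}(F)\le n\,\ell_{\alpha'}(F).\tag{6}$$

**Auxiliary observations.** Let $O=(Y,Z^q)$. We define $U_0,U_1,\dots$ recursively, and write $\mathcal U_i=(U_0,\dots,U_{i-1})$. For a measurable vector $h=(h_a(R,\mathcal U_i))_a$ with entries in $[0,1]$, put
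$$g(h)=\sum_a\mathbb E\,h_a^2(\beta+\Delta-B_a),\qquad v_i=\sup_h\big[g(h)-\mu\operatorname{mmse}(h\mid O^{2^i},\mathcal U_i)\big].$$
Taking $h=0$ shows that $v_i\ge0$. Exactly $n$ claims are true, so $v_i\le n(\beta+\Delta)$.

Choose $h^{(i)}$ for which the bracket is at least $v_i/2$. Write its value as $g_i-\mu\varepsilon_i$, where $g_i=g(h^{(i)})$ and $\varepsilon_i$ is the mmse term. Define
$$U_i=\sqrt{r_i}\,h^{(i)}+G_i,\qquad r_i=A2^i\lambda,$$
with fresh standard Gaussian noise $G_i$. All rounds of $Y$ and $Z$ are independent of the $U_i$ given $R$. The $U_i$ are used only in the analysis. We compare both sides of (2) with
$$\mathcal V=\sum_{i\ge0}2^{-i}v_i<\infty.$$

**Lemma 2 (doubling).** *For each claim $a$, let $T_a$ be a fixed subcollection of the outputs in $O^2$. For $0<b\le\beta$, put*
$$P_i(b)=\sum_a\mathbb E\big(b-p_a(T_a^{2^i},\mathcal U_i)\big)_+,$$
*and define $P_i'(b)\ge P_i(b)$ in the same way with $\mathcal U_{i+1}$ in place of $\mathcal U_i$. Then*
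$$P_0(b)+\sum_{i\ge0}2^{-i}\big(P'_i(b)-P_i(b)\big)\le12L\,\frac b\beta\,\mathcal V .$$

*Proof.* Fix $i$. Consider the rule that makes claim $a$ when $p_a(T_a^{2^i},\mathcal U_{i+1})<b$. Let $c_a$ be the probability that it does so, given $(R,\mathcal U_{i+1})$. Then $P_i'(b)=\sum_a\mathbb E\,c_a(b-B_a)$.

Split $T_a^{2^{i+1}}$ into two halves, and make the claim if the rule does so on either half. This happens with conditional probability $2c_a-c_a^2$. By (5) and the inequality $b-B_a\le\frac b\beta(\beta-B_a)$,
$$P_{i+1}(b)\ge2P_i'(b)-\frac b\beta\sum_a\mathbb E\,c_a^2(\beta-B_a).\tag{7}$$

To bound the last sum, let $\chi(z)=\min\{1,(z-1)_+\}$. For $c\in[0,1]$,
$$\int_0^1\chi(c/u)^2u\,du=\kappa_0c^2,\qquad\kappa_0=\int_1^\infty\chi(z)^2z^{-3}dz\ge\tfrac18 .$$
For $l\ge1$ and $u\in(2^{-l},2^{1-l}]$, the vector $h_a=\chi(c_a/u)$ is admissible in the definition of $v_{i'}$, where $i'=i+l+l_0+1$.

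The data $O^{2^{i'}}$ contain $m=L2^l\ge L/u$ conditionally independent copies of $T_a^{2^i}$. Let $\hat c_a$ be the fraction of these copies on which the rule makes the claim. Given $(R,\mathcal U_{i+1})$, the variable $m\hat c_a$ is binomial with parameters $m$ and $c_a$. Estimate $h_a$ by $\chi(\hat c_a/u)$. Its conditional mean squared error is bounded as follows.

- If $u\le6c_a$, it is at most $c_a/(mu^2)\le c_a/(Lu)$, since $\chi$ is 1-Lipschitz.
- If $u>6c_a$, then $h_a=0$. The error is at most $\mathbb P(\hat c_a>u)\le(ec_a/u)^{mu}\le(3c_a/u)^L$, by the Chernoff bound.

Integrated against $u\,du$, these bounds total at most
$$\frac{6c_a^2}L+\frac{36\cdot2^{-L}c_a^2}{L-2}\le\frac{7c_a^2}L .$$
We now integrate the defining lower bound for $v_{i'}$ against $u\,du$. Since $7\mu/L\le\kappa_0\Delta$,
$$\frac32\sum_{l\ge1}4^{-l}v_{i+l+l_0+1}\ge\sum_a\mathbb E\,c_a^2\Big[\kappa_0(\beta+\Delta-B_a)-\frac{7\mu}L\Big]\ge\kappa_0\sum_a\mathbb E\,c_a^2(\beta-B_a).$$

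Substitute this into (7), multiply by $2^{-i-1}$ and sum over $i$. The sum telescopes, and $2^{-i}P_i(b)\to0$. The left side of the lemma is therefore at most
$$12\frac b\beta\sum_{l\ge1}4^{-l}\sum_{i\ge0}2^{-i-1}v_{i+l+l_0+1}\le12\frac b\beta L\mathcal V\sum_{l\ge1}2^{-l}.\qquad∎$$

Taking $T_a=Y$ and $b=\beta$, and using (6), we obtain
$$n\Delta\,\ell_\alpha(Y)\le12L\mathcal V.\tag{8}$$
It remains to bound $\mathcal V$ using $Z$ alone. Call $i$ *small* if $q2^i\lambda\le1$.

**Lemma 3 (replacing $Y$ by $Z$).** *There are numbers $\delta_i\ge0$ with $\sum_i2^{-i}\delta_i\le12L\mathcal V$ such that, for every small $i$,*
$$I(R;U_i\mid Z^{2q2^i},\mathcal U_i)\le\frac{r_i}2\,\xi_i,\qquad\text{where }\ \xi_i=\varepsilon_i+\frac{8\delta_i}A .$$

*Proof.* Let $H_j$ consist of $q$ rounds of $Z$ on all entries, $q$ further rounds on the entries before $j$, and one round of $Y$ on the entries after $j$. This is a subcollection of $O^2$. Apply Lemma 2 with $T_{(j,\sigma)}=H_j$, and set
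$$\delta_i=\int_0^\beta\big(P_i'(b)-P_i(b)\big)\frac{db}b.$$
Integrating that lemma gives $\sum_i2^{-i}\delta_i\le12L\mathcal V$.

Fix a small $i$ and put $k=2^i$. Pass from $O^k$ to $Z^{2qk}$ by replacing $Y_j^k$ with fresh outputs $Z_j^{qk}$, for $j=1,\dots,n$ in turn. At step $j$ the unchanged data are $H_j^k$. By the chain rule and (4),
$$I(U_i;O^k\mid\mathcal U_i)-I(U_i;Z^{2qk}\mid\mathcal U_i)=\sum_j\mathbb E\big[f_j(x_j')-f_j(x_j)\big].\tag{9}$$
Here $f_j=\iota_{Z_j^{qk}}-\iota_{Y_j^k}$. The variables $x_j$ and $x_j'$ are the probabilities that $R_j=1$ given $(H_j^k,\mathcal U_i)$ and $(H_j^k,\mathcal U_{i+1})$, respectively.

Since $qk\lambda\le1$ and $q\ge4/\beta$, Lemma 1 gives
$$f_j''(x)\le\frac{4k\lambda}{x_*}-qk\lambda\le\frac{4k\lambda}{x_*}\mathbf 1\{x_*<\beta\}.$$
The function
$$\psi(x)=\int_0^\beta\big[(b-x)_++(b-1+x)_+\big]\frac{db}b$$
has second derivative $\mathbf 1\{x_*<\beta\}/x_*$. Hence $4k\lambda\psi-f_j$ is convex on $[0,1]$. By Jensen's inequality, (9) is at most
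$$4k\lambda\sum_j\mathbb E[\psi(x_j')-\psi(x_j)]=4k\lambda\delta_i.$$

For any sensing data $F$, conditional independence gives
$$I(R;U_i\mid F,\mathcal U_i)=I(R;U_i\mid\mathcal U_i)-I(U_i;F\mid\mathcal U_i).\tag{10}$$
By (3), $I(R;U_i\mid O^k,\mathcal U_i)\le r_i\varepsilon_i/2$. Combining these facts,
$$I(R;U_i\mid Z^{2qk},\mathcal U_i)\le r_i\varepsilon_i/2+4k\lambda\delta_i=r_i\xi_i/2.\qquad∎$$

**Lemma 4 (removing the auxiliary observations).** *For every small $i$,*
$$\Psi_{\alpha'}\big(Z^{(2q+A)2^i}\big)\ge g_i-\Big(1+\frac1\Delta\Big)\xi_i-\frac1{2\Delta}\sum_{m=0}^i2^{m-i}\xi_m .$$

*Proof.* Put $k=2^i$, $F=Z^{2qk}$, $h=h^{(i)}$ and $\hat h=\mathbb E[h\mid F,\mathcal U_{i+1}]$. Lemma 3 and (3) give $\mathbb E\|\hat h-h\|^2\le\xi_i$. Use $f=\hat h_a^2$ in (5), together with
$$|\hat h_a^2-h_a^2|\le\Delta h_a^2+(1+1/\Delta)(\hat h_a-h_a)^2.$$
Since $|\beta+2\Delta-B_a|\le1$, this yields
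$$\Psi_{\beta+2\Delta}(F,\mathcal U_{i+1})\ge g_i-(1+1/\Delta)\xi_i.\tag{11}$$

By (10), more sensing data can only lower $I(R;U_m\mid\cdot\,,\mathcal U_m)$. Every $m\le i$ is small, so the chain rule and Lemma 3 give
$$I(R;\mathcal U_{i+1}\mid F)\le\sum_{m\le i}r_m\xi_m/2.\tag{12}$$

Now reveal $Ak$ further rounds of $Z$, one output at a time. The conditional informations that these outputs carry about $\mathcal U_{i+1}$ sum to at most (12). By (4) and Lemma 1, each is at least
$$(1-e^{-\lambda})\,\mathbb E(x'-x)^2\ge\tfrac\lambda2\,\mathbb E(x'-x)^2.$$
Here $x$ and $x'$ are the posterior probabilities for that entry given the earlier outputs, without and with $\mathcal U_{i+1}$.

Hence one of these rounds has the following property. If $F_j$ denotes all data preceding its $j$th output, including $F$, then
$$\sum_{a=(j,\sigma)}\mathbb E\big(p_a(F_j,\mathcal U_{i+1})-p_a(F_j)\big)^2\le2\sum_{m\le i}2^{m-i}\xi_m.\tag{13}$$
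The factor $2$ accounts for the two claims about each entry.

Since $\alpha'=\beta+3\Delta$, all real $y,y'$ satisfy
$$(\alpha'-y)_+\ge(\beta+2\Delta-y')_+-\frac{(y-y')^2}{4\Delta}.$$
Apply this with $y=p_a(F_j)$ and $y'=p_a(F_j,\mathcal U_{i+1})$. The data $F_j$ contain $F$ and are contained in $Z^{(2q+A)k}$. The monotonicity in (5), applied to each claim, together with (11) and (13), proves the lemma. ∎

**Completion of the proof.** Multiply Lemma 4 by $2^{-i}$ and sum over the small $i$. The total coefficient of $2^{-m}\xi_m$ is at most $1+\frac1\Delta+\frac2{3\Delta}\le\mu$. Therefore
$$\sum_{i\text{ small}}2^{-i}\Psi_{\alpha'}\big(Z^{(2q+A)2^i}\big)\ge\sum_{i\text{ small}}2^{-i}(g_i-\mu\varepsilon_i)-\frac{96\mu L}A\mathcal V\ge\frac12\sum_{i\text{ small}}2^{-i}v_i-\frac{\mathcal V}4 .$$

If $i$ is not small, then $Z_j^{A2^i}$ has strength at least $A/q$. By the Bhattacharyya bound, it determines $R_j$ with error probability at most $e^{-A/q}\le2\Delta$. For such $i$,
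$$\Psi_{\alpha'}\big(Z^{(2q+A)2^i}\big)\ge n(\alpha'-2\Delta)\ge v_i.$$
Adding the two ranges gives
$$\sum_{i\ge0}2^{-i}\Psi_{\alpha'}\big(Z^{(2q+A)2^i}\big)\ge\mathcal V/4 .$$

Take $C=2q+A$. Then $C=O(\Delta^{-3})$ and $C\ge48L/\Delta$. Inequalities (6) and (8) now give (2). ∎

### E. Proof of Proposition 4

*Part (a).* Before quantization, each $Y_j$ has Bhattacharyya coefficient $1-p+pe^{-d/2}\ge e^{-s/2}$, by convexity. Quantization can only increase it. So $Y_j$ has strength at most $s/2$.

Flat sensing $D_s$ has strength exactly $s/2$. A balanced one-bit scheme of depth $d\le1$ has $\theta=1-2Q(\sqrt d)\ge\frac23\sqrt d$, so its strength is at least
$$p\big(1-\sqrt{1-\theta^2}\big)\ge p\theta^2/2\ge2s/9.$$
In both cases Proposition 3 applies to $Y$ and $Z^3$, with $\lambda=s/2$.

Take $I=\lceil\log_2(2C/\phi)\rceil$. The schedule has budget $\frac32C(I+1)s$. Because the columns are independent, the posterior of a column depends only on its own data. Thus
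$$\ell_{\alpha'}(Z^*)\ge\sum_{i=0}^I2^{-i-1}\ell_{\alpha'}\big(Z^{3C2^i}\big)\ge\frac{\ell_\alpha(Y)}{2C}-2^{-I-1}\ge\frac{\ell_\alpha(Y)}{4C}.$$

*Part (b).* Fix a large $I$. For each $0\le i\le I$, form $4^{I-i}$ clusters of $2^i$ smartphones. The fraction of smartphones in clusters of size $2^i$ lies between $2^{-i-1}$ and $2^{-i}$. In each channel, all members of a cluster share one fair bit, and all these bits are independent.

Let $Y$ be the balanced one-bit scheme with $p=2^{-I}$ and $Q(\sqrt d)=\alpha$, so that $s=pd$. In a given channel, a cluster with exactly one report is discovered, and a cluster with none is not. For a cluster of size $2^i$, exactly one report arrives with probability $2^ip(1-p)^{2^i-1}\ge2^ip/e$. Hence
$$\frac{p(I+1)}{2e}\le\phi\le p(I+1).$$
It follows that $\phi\to0$ as $I\to\infty$, and that $\phi=\Theta(s\log(2/\phi))$.

Suppose all smartphones sense a channel at SNR $\tau$. A cluster of size $2^i$ then has total SNR $z=2^i\tau$. Up to sign, its posterior mean is distributed as $\tanh(z+\sqrt z\,G)$, whose fourth moment is at most $10\min(1,z^2)$. Averaged over smartphones, this moment is at most
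$$10\sum_{i\ge0}2^{-i}\min(1,4^i\tau^2)\le40\tau.$$
By Jensen's inequality, processing the outputs cannot increase it. Averaging over $\tau$ and applying Markov's inequality gives
$$\ell_{\alpha'}(Z')\le\frac{40\,t}{(1-2\alpha')^4}.$$
Since $\phi=\Theta(s\log(2/\phi))$, this is the stated bound. ∎
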